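\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\mR{{\mathbb R}}
\def\mP{{\mathbb P}}
\def\mE{{\mathbb E}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cF{{\mathcal F}}
\def\cP{{\mathcal P}}
\def\cH{{\mathcal H}}
\def\cQ{{\mathcal Q}}
\def\cN{{\mathcal N}}
\def\cG{{\mathcal G}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\eps{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Jac}{Jac}

\begin{document}

\title{\textbf{Causal inference (C-inf) --- a \emph{convex barrier} at the typical asymmetric phase transition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
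\maketitle

\begin{abstract}
Capponi and Stojnic showed that nuclear norm minimization completes a typical $n\times n$ matrix of rank $\beta n$, with a missing block of side $(1-\eta)n<n/2$, up to the phase transition (PT) $\beta=1-2\sqrt{\eta-\eta^2}$. We prove that above this curve \emph{every} convex penalty invariant under permutations of rows and columns fails with probability tending to one. The singular vectors are Haar distributed and the singular values are i.i.d.\ with an arbitrary density. The penalty may contain constraints, need not be unitarily invariant, and may be tuned to the rank and to that density. The main tool is a sharp bound on the subdifferential of an arbitrary convex function at a typical low rank matrix. Two examples show that the curve can be crossed if either the permutation invariance or the density assumption is dropped.
\end{abstract}

\noindent\textbf{Index Terms: Causal inference; Matrix completion; Convex penalties; Lower bounds; Free probability.}

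\section{Introduction}

In \textbf{\emph{causal inference (C-inf)}} from panel data, the outcomes that treated units would have had without treatment form a missing block of a units-by-time matrix. Athey et al.\ \cite{Athey} proposed filling this block by nuclear norm ($\ell_1^*$) minimization. Capponi and Stojnic determined when the method is exact for a rank proportional to the dimension. They treated symmetric matrices in \cite{CSwc} and approximately low rank ones in \cite{CSapprox}. In \cite{CS} they showed that independent row and column spaces double the recoverable rank, to
\[
\beta_{ac}(\eta)=1-2\sqrt{\eta-\eta^2}.
\]
Here $\beta$ is the relative rank and $\eta>1/2$ is the fraction of untreated units and of pre-treatment periods.

The data determine the missing block for all $\beta<\eta$, so there is much room above this curve. At $\eta=0.9$, for instance, $\beta_{ac}=0.4$. One may hope to gain from the max norm, from entrywise bounds, or from a penalty designed for the distribution of the matrix. We show that none of these helps. \emph{Among all convex penalties that ignore the labels of the units and of the periods, the best PT is exactly $\beta_{ac}$} (Theorem \ref{thm:main}). The obstruction concerns convex penalties and is not computational. Factor-based methods such as \cite{BaiNg,YW} lie outside this class, and for $\beta<\eta$ the noiseless block is simply $X_{21}X_{11}^{+}X_{12}$.

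Two earlier results are closest to ours. Traonmilin, Gribonval and Vaiter \cite{TGV} proved that the nuclear norm is the best coercive convex regularizer for criteria built on restricted isometry constants. Their criteria concern uniform recovery of all low rank matrices. A penalty that only has to recover a typical matrix is free to sacrifice the others, so worst case optimality does not bound a typical PT. Celentano and Montanari \cite{CM} proved lower bounds for permutation invariant convex penalties in regression with Gaussian designs, under a width condition on the penalty. We take the idea of this class of penalties from them. There are also lower bounds for combinations of norms under Gaussian measurements (see, e.g., \cite{KSJ}). In our problem the design is one deterministic set of coordinates, so Gaussian tools do not apply, and the penalty cannot be averaged over rotations.

Our proof has two parts. Theorem \ref{thm:ball} shows that at a typical low rank matrix no convex function has a wider subdifferential than the nuclear norm, relative to its slope. Section \ref{sec:analysis} shows that above $\beta_{ac}$ such a set contains optimality certificates for only a vanishing fraction of the positions of the block.

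\section{Mathematical setup}

Throughout, $k/n\to\beta\in(0,1)$ and $l/n\to\eta\in(0,1)$. The targeted matrix is
\begin{equation}\label{eq:model}
X=U\Sigma V^T,\qquad U,V\in\mR^{n\times k},\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_k).
\end{equation}
Here $U,V,\Sigma$ are independent, $U$ and $V$ are Haar distributed with orthonormal columns, and the $\sigma_i$ are i.i.d.\ with a fixed density $\pi$ on $(0,\infty)$. This is the asymmetric scenario of \cite{CS} with a law for the singular values added. The success of $\ell_1^*$ does not depend on that law.

A \emph{penalty} is a lower semicontinuous convex function $f:\mR^{n\times n}\to\mR\cup\{+\infty\}$. It may depend on $n,k,l,\pi$, but not on the data. It is \emph{label invariant} if permuting the rows, or the columns, of its argument leaves it unchanged. Unitarily invariant norms, entrywise and group norms of rows or columns, the max norm, constraints on any of these, and their sums and maxima are all label invariant. For $S,T\subseteq[n]$ we consider
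\begin{equation}\label{eq:prog}
\boxed{\quad \min_{X'}\ f(X')\quad\mbox{subject to}\quad X'_{ij}=X_{ij}\ \mbox{ for all }(i,j)\notin S\times T.\quad}
\end{equation}
We say that $f$ \emph{recovers $X$ on $(S,T)$} if $f(X)<\infty$ and $X$ is the unique solution of (\ref{eq:prog}). The mask $M^{(l)}$ of \cite{CS} corresponds to $S=T=\{l+1,\dots,n\}$.

We write $\cU=\range U$ and $\cV=\range V$. The space of vectors supported on $S$ is $\mR^S$. The orthogonal projector onto a subspace $E$ is $P_E$, and $P_S=P_{\mR^S}$. The space of matrices with columns in $E$ and rows in $E'$ is $E\otimes E'$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $|x|_A=(x^TAx)^{1/2}$ for $A\succeq0$. Positive constants $C,c$ may change from line to line. They depend only on $\beta$ and on a number $p$ fixed in Section \ref{sec:analysis}.

\section{$\ell_0^*-f$ equivalence}

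Recovery by $f$ is the analogue of the $\ell_0^*-\ell_1^*$ equivalence of \cite{CS}. If $X$ is interior to $\dom f$, the usual optimality condition gives
\begin{equation}\label{eq:cert}
X\mbox{ solves (\ref{eq:prog})}\quad\Longleftrightarrow\quad P_SZP_T=0\ \mbox{ for some }Z\in\partial f(X).
\end{equation}
The first lemma disposes of two degenerate situations.

\begin{lemma}\label{lem:bd}
Almost surely, $f(X)<\infty$ implies that $X$ is interior to $\dom f$. Moreover, let $R,R'\subseteq[n]$ with $|R|=|R'|<k$. Almost surely, if $X$ solves (\ref{eq:prog}) for $(S,T)=(R^c,R'^c)$, then so does every sufficiently close feasible matrix.
\end{lemma}
\begin{proof}
We claim that the boundary of a convex set of $d\times d$ matrices is a null subset of the manifold of rank $j$ matrices, for $1\le j\le d$. Otherwise the set of pairs $(Y,Y')\in(\mR^{d\times j})^2$ with $YY'^T$ on the boundary has a Lebesgue density point. Let $Z\ne0$ be an outer normal there. Then
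\[
\langle Z,aY'^T+Yb^T\rangle+\langle Z,ab^T\rangle\le0
\]
on a set of $(a,b)$ having density one at the origin. The lowest nonzero homogeneous part of this polynomial is linear or bilinear, so it is positive on an open cone. This is a contradiction.

The claim applied to $\dom f$ gives the first statement. For the second, condition on the rows $R$ and columns $R'$ of $X$. This fixes the convex solution set. The remaining block is a fixed matrix plus the Schur complement of $X_{R,R'}$, whose conditional law is absolutely continuous on the matrices of rank $k-|R|$. The claim applies again.
\end{proof}

A penalty may single out a few rows $R$ and columns $R'$, such as those containing the largest entries of $X$. We need a bound on $\partial f(X)$ that remains valid after these are discarded. Set $r=\lceil\log^2n\rceil$ and
\begin{equation}\label{eq:XY}
\cX=(\cU\cap\mR^{R^c})\oplus(\cU^\perp\cap\mR^{R^c}),\qquad
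\cY=(\cV\cap\mR^{R'^c})\oplus(\cV^\perp\cap\mR^{R'^c}).
\end{equation}
The space $\cX$ has codimension at most $2|R|$, and $P_\cX$ commutes with $P_\cU$. The analogous statements hold for $\cY$.

\begin{theorem}[\textbf{typical subdifferential -- general convex $f$}]\label{thm:ball}
Fix $\eps>0$. For any penalty $f$, the following holds with probability $1-o(1)$, uniformly in $f$. If $f(X)<\infty$, then for all $R,R'$ with $|R|=|R'|\le r$ there are $n\times n$ matrices $Z_0$, $A\succeq0$ and $B\succeq0$, with $AU=BV=0$, such that
\begin{equation}\label{eq:ball}
|x^T(Z-Z_0)y|\le|x|_A|y|_B\qquad\mbox{for all }Z\in\partial f(X)\mbox{ and }x,y\in\mR^n,
\end{equation}
and, with $G=P_\cX(Z_0-P_{\cU^\perp}Z_0P_{\cV^\perp})P_\cY$,
\begin{equation}\label{eq:trace}
\tr(P_\cX A)+\tr(P_\cY B)\le\frac{2(n-k)}{k}\langle G,UV^T\rangle+\eps\sqrt n\,\|G\|_F.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{sec:app}.
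\end{proof}

The constant in (\ref{eq:trace}) is that of the nuclear norm. For $f=\ell_1^*$ and $R=R'=\emptyset$, take $Z_0=UV^T$, $A=P_{\cU^\perp}$ and $B=P_{\cV^\perp}$. Then (\ref{eq:ball}) describes $\partial f(X)$ exactly, and (\ref{eq:trace}) is an equality at $\eps=0$.

We close the section with the benchmark. It is not used in the proof of our lower bound.

\begin{theorem}[\cite{CS}, Theorem 3; \textbf{$\ell_1^*$ -- phase transition}]\label{thm:CS}
Let $\eta>1/2$ and $\beta<\beta_{ac}(\eta)=1-2\sqrt{\eta-\eta^2}$. Then $\ell_1^*$ recovers $X$ under $M^{(l)}$ with probability tending to one.
\end{theorem}

For $\eta\le1/2$ we set $\beta_{ac}(\eta)=0$.

\section{Analysis of the $\ell_0^*-f$ equivalence -- typical asymmetric scenario}\label{sec:analysis}

Assume $\beta>\beta_{ac}(\eta)$. By continuity we can fix $p$ with
\begin{equation}\label{eq:p}
0<p<\min(1-\eta,1/2)\qquad\mbox{and}\qquad\beta>1-2\sqrt{p(1-p)}.
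\end{equation}
Let $\omega=(S,T)$ be a random block, independent of $X$, in which each row and each column is included independently with probability $p$. We will show that $f$ recovers a typical $X$ on almost none of these blocks.

\subsection{Free probability theory (FPT) -- test matrices}

\subsubsection{Basic facts}

We use three standard facts (see \cite{CoSn} for the first and \cite{NS} for the others).
\begin{itemize}
\item[(F1)] Let $O_1,O_2$ be independent Haar orthogonal matrices. Let ${\cal D}_0,{\cal D}_1,{\cal D}_2$ be finite families of deterministic matrices of bounded norm, each with a limiting joint distribution. Then ${\cal D}_0$, $O_1^T{\cal D}_1O_1$ and $O_2^T{\cal D}_2O_2$ are asymptotically free in probability.
\item[(F2)] If $\Pi,\cP$ are free projections of traces $p,b\in(0,1)$, the continuous part of the spectral law of $\Pi\cP\Pi$ has upper edge $\big(\sqrt{p(1-b)}+\sqrt{b(1-p)}\big)^2$.
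\item[(F3)] Two alternating products of centered elements of free algebras are orthogonal unless they visit the same algebras in the same order. In that case their inner product is the product of the inner products of corresponding letters.
\end{itemize}

\subsubsection{Spectral construction}

We treat rows and columns together through two projectors in $\mR^{2n}$,
\[
\Pi_\omega=\begin{bmatrix}P_S&0\\0&P_T\end{bmatrix},\qquad
\cP=\frac12\begin{bmatrix}U\\V\end{bmatrix}\begin{bmatrix}U\\V\end{bmatrix}^T.
\]
The normalized trace of $\cP$ tends to $\beta/2$. This is how the doubling of \cite{CS} enters the argument.

\begin{lemma}\label{lem:free}
There are an integer $j\ge1$ and $\mu_0,\mu_1\in[0,1]$, depending only on $\beta$ and $p$, with
\begin{equation}\label{eq:gap}
\beta\mu_1>(2-\beta)\mu_0,
\end{equation}
such that $D_\omega=(\Pi_\omega\cP\Pi_\omega)^j$ and $D_*=\mu_1\cP+\mu_0(I-\cP)$ satisfy, with probability $1-o(1)$ over $U,V$,
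\begin{equation}\label{eq:avg}
\max_{\cF}\big\|\mE_\omega\big[1_{\omega\in\cF}(D_\omega-D_*)\big]\big\|_F=o(\sqrt n).
\end{equation}
The maximum is over all families $\cF$ of blocks.
\end{lemma}
\begin{proof}
Let $\omega'$ be an independent copy of $\omega$ and put $b=\beta/2$. We first check that $\cP$ is asymptotically free from $\{\Pi_\omega,\Pi_{\omega'}\}$. Realize $U,V$ as the first $k$ columns of $O_1,O_2$, and let $P^\circ=P_{[k]}-\beta I$. The $(a,a')$ block of $\cP-bI$ is
\[
\tfrac12O_a\big(P^\circ+\beta1_{a\ne a'}I\big)O_{a'}^T.
\]
A centered polynomial in $\Pi_\omega,\Pi_{\omega'}$ is block diagonal, and each of its two blocks is asymptotically centered. Condition on $\omega,\omega'$, take an alternating product of $\cP-bI$ and such polynomials, and expand its trace in blocks. A scalar replaces $P^\circ$ only between blocks with different indices. Every term is therefore an alternating product of centered elements of the three families in (F1), and its normalized trace tends to zero.

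Let $m$ be the limiting spectral law of $\Pi_\omega\cP\Pi_\omega$. Write $p=\sin^2\theta$ and $b=\sin^2\theta'$ with $\theta,\theta'\in(0,\pi/4)$. By (\ref{eq:p}), $b>\frac12-\sqrt{p(1-p)}=\sin^2(\pi/4-\theta)$. The edge in (F2) equals $\sin^2(\theta+\theta')$ and so exceeds $1/2$. Hence $\int t^j(2t-1)\,dm>0$ for a large fixed $j$. This is (\ref{eq:gap}) for
\[
\mu_1=\frac1b\int t^{j+1}\,dm,\qquad\mu_0=\frac1{1-b}\int t^j(1-t)\,dm.
\]
These numbers are the limits of $\tr(D_\omega\cP)/\tr\cP$ and $\tr(D_\omega(I-\cP))/\tr(I-\cP)$, so they lie in $[0,1]$. In the limit, $D_*$ is thus the orthogonal projection of $D_\omega$ onto the span of $I$ and $\cP$.

Expand $D_\omega$ in alternating words in $\cP-bI$ and $\Pi_\omega-pI$. By (F3), in the limit $D_\omega-D_*$ consists of the words that contain $\Pi_\omega-pI$. This letter is asymptotically orthogonal to $\Pi_{\omega'}-pI$. Using (F3) again,
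\[
n^{-1}\langle D_\omega-D_*,D_{\omega'}-D_*\rangle\to0\quad\mbox{in probability}.
\]
The quantity is bounded, so it also tends to zero in $L^1$. For every $\cF$, the square of the norm in (\ref{eq:avg}) is at most $\mE_{\omega,\omega'}|\langle D_\omega-D_*,D_{\omega'}-D_*\rangle|$. Markov's inequality completes the proof.
\end{proof}

\subsection{Analysis of an arbitrary convex penalty}

Kashin's theorem \cite{Kashin} states that, with probability $1-o(1)$, a uniformly random subspace of $\mR^n$ of codimension at least $\beta n/2$ satisfies $\|e\|_1\ge c\sqrt n|e|$ for all of its elements $e$. By Cauchy--Schwarz there is then $c_0=c_0(\beta)>0$ such that
\begin{equation}\label{eq:spread}
\mbox{each unit }e\in\cU^\perp\cup\cV^\perp\mbox{ has at least }c_0n\mbox{ coordinates with }|e_i|\ge c_0/\sqrt n.
\end{equation}

Fix $\delta,\eps\in(0,1)$. In the next two lemmas $n$ is large and $X$ is a fixed matrix with $f(X)<\infty$. We assume that $X$ satisfies (\ref{eq:avg}), (\ref{eq:spread}), and the conclusions of Lemma \ref{lem:bd} and Theorem \ref{thm:ball}. Let $\cF$ be the family of blocks on which $f$ recovers $X$. Aiming at a contradiction, we suppose that
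\begin{equation}\label{eq:delta}
\mP_\omega(\cF)\ge\delta.
\end{equation}
For each pair $R,R'$ of size $r$, fix $Z_0,A,B,G$ as in Theorem \ref{thm:ball} and put
\[
\rho=\big(\tr(P_\cX A)+\tr(P_\cY B)\big)/n.
\]
By (\ref{eq:cert}) and (\ref{eq:ball}),
\begin{equation}\label{eq:local}
|x^TZ_0y|\le|x|_A|y|_B\qquad\mbox{for }(S,T)\in\cF,\ x\in\mR^S,\ y\in\mR^T.
\end{equation}

\subsubsection{Removing the exceptional rows and columns}

We first extend (\ref{eq:local}), with a loss in the constant, to vectors that are not supported on a single block.

\begin{lemma}\label{lem:glue}
There are $R,R'$ of size $r$ for which $\rho>0$, $\|G\|_F\le C\sqrt n\rho$, and
\begin{equation}\label{eq:global}
|x^TZ_0y|\le C\big(|x|_A+\sqrt\rho|x|\big)\big(|y|_B+\sqrt\rho|y|\big)\qquad\mbox{for all }x\in\mR^{R^c},\ y\in\mR^{R'^c}.
\end{equation}
\end{lemma}
\begin{proof}
\underline{1) Choosing the blocks.} For each pair $R,R'$, let $L\subseteq\cU^\perp$ be spanned by the columns of $P_{\cU^\perp}$ indexed by $R$ and by the eigenvectors of $P_\cX AP_\cX$ with eigenvalue larger than $K_0\rho$. The constant $K_0$ is chosen below. Then $\dim L\le r+n/K_0$, and
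\begin{equation}\label{eq:L}
x\in\mR^{R^c}\cap L^\perp\quad\Longrightarrow\quad x\in\cX\ \mbox{ and }\ |x|_A^2\le K_0\rho|x|^2.
\end{equation}
Define $L'\subseteq\cV^\perp$ in the same way.

Let $q=\lceil16p^{-1}\log n\rceil$ and draw independent copies $S_1,\dots,S_q$ of $S$ and $T_1,\dots,T_q$ of $T$. Consider three events.
\begin{itemize}
\item[(a)] $(S_a,T_{a'})\in\cF$ for all $a,a'\le q$.
\item[(b)] At most $r$ rows belong to fewer than $pq/2$ of the $S_a$. The same holds for columns.
\item[(c)] $|S_1|>r$, and $|P_{(S_a\cap S_1)\setminus R}\,e|\ge c_1|e|$ for all $R,R'$, all $a$, and all $e\in L$. The same holds for columns and $L'$.
\end{itemize}
Two applications of Jensen's inequality to (\ref{eq:delta}) show that (a) has probability at least $\delta^{q^2}$. By Chernoff's bound, a given row lies in fewer than $pq/2$ sets with probability at most $e^{-pq/8}\le n^{-2}$. Different rows are independent, so (b) fails with probability at most $2n^{-r}$.

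For (c), fix a unit vector $e\in L$. By (\ref{eq:spread}), at least $c_0n/2$ of its large coordinates lie outside $R$. Each belongs to $S_a\cap S_1$ independently with probability at least $p^2$. Thus $|P_{(S_a\cap S_1)\setminus R}\,e|\ge2c_1$, where $c_1=pc_0^{3/2}/4$, except with probability $\exp(-p^2c_0n/16)$. The unit sphere of $L$ has a $c_1$-net of size $(3/c_1)^{\dim L}$, and there are $e^{o(n)}$ choices of $R,R',a$. For $K_0=K_0(\beta,p)$ large enough, (c) therefore fails with probability at most $e^{-cn}$.

Since $\delta^{q^2}>2n^{-r}+e^{-cn}$ for large $n$, some outcome satisfies (a)--(c). Fix it, and let $R,R'$ be sets of size $r$ containing the exceptional indices of (b).

\underline{2) Decomposing a vector.} For $x\in\mR^{R^c}$ define $x_a^0\in\mR^{S_a\setminus R}$ by
\[
x_a^0(i)=\frac{q\,x(i)}{\#\{a':i\in S_{a'}\}},\qquad i\in S_a\setminus R.
\]
Then $x=q^{-1}\sum_ax_a^0$ and $|x_a^0|\le2|x|/p$. By (c), $P_L$ maps $\mR^{(S_a\cap S_1)\setminus R}$ onto $L$ with a right inverse of norm at most $1/c_1$. So there is $d_a\in\mR^{(S_a\cap S_1)\setminus R}$ with $P_Ld_a=P_L(x-x_a^0)$ and $|d_a|\le C|x|$. Put $x_a=x_a^0+d_a$ and $x_0=-q^{-1}\sum_ad_a$. Then
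\[
x=x_0+\frac1q\sum_{a=1}^qx_a,\qquad x_0\in\mR^{S_1},\qquad x_a\in\mR^{S_a}.
\]
The vectors $x_a-x$, and hence $x_0$, lie in $\mR^{R^c}\cap L^\perp$ and have norm at most $C|x|$. By (\ref{eq:L}),
\begin{equation}\label{eq:pieces}
|x_a-x|_A\le C\sqrt\rho|x|\quad(1\le a\le q),\qquad|x_0|_A\le C\sqrt\rho|x|.
\end{equation}
Decompose $y$ in the same way. By (a), (\ref{eq:local}) applies to every pair of pieces. The weights in each decomposition sum to $2$, so (\ref{eq:global}) follows with $C$ independent of $q$.

\underline{3) Bounding $G$.} Since $AU=0$, (\ref{eq:global}) gives $|P_{\cU\cap\cX}Z_0y|^2\le C\rho(|y|_B^2+\rho|y|^2)$ for $y\in\cY$. Summing over an orthonormal basis of $\cY$ yields $\|P_{\cU\cap\cX}Z_0P_\cY\|_F^2\le Cn\rho^2$. The same bound holds for $P_\cX Z_0P_{\cV\cap\cY}$. Hence $\|G\|_F\le C\sqrt n\rho$.

\underline{4) Excluding $\rho=0$.} Suppose $\rho=0$, and let $Z\in\partial f(X)$ vanish on $S_1\times T_1$. By (\ref{eq:ball}) and (\ref{eq:global}), $|x^TZy|\le C|x|_A|y|_B$ for $x\in\mR^{R^c}$ and $y\in\mR^{R'^c}$. By (\ref{eq:pieces}), $|x-x_1|_A=|y-y_1|_B=0$, so $x^TZy=x_1^TZy_1=0$. Thus $Z$ vanishes on $R^c\times R'^c$, and $X$ solves (\ref{eq:prog}) for this block. By Lemma \ref{lem:bd}, a small change of one entry in $(S_1\setminus R)\times(T_1\setminus R')$ does not change $f$. This contradicts uniqueness on $(S_1,T_1)$.
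\end{proof}

\subsubsection{Applying the test matrices}

\begin{lemma}\label{lem:test}
Assumption (\ref{eq:delta}) implies $\beta\mu_1\le(2-\beta)\mu_0+C\eps$.
\end{lemma}
\begin{proof}
Take $R,R'$ from Lemma \ref{lem:glue} and put $h=\langle G,UV^T\rangle$. From (\ref{eq:trace}) and $\|G\|_F\le C\sqrt n\rho$,
\begin{equation}\label{eq:hlow}
h\ge\Big(\frac{\beta}{2(1-\beta)}-C\eps\Big)n\rho.
\end{equation}

To bound $h$ from above, we first truncate $A$ and $B$. The eigenvalues of $P_\cX AP_\cX$ and $P_\cY BP_\cY$ have total sum $n\rho$. Hence, for some $K=\eps^{-i}$ with $0\le i<\lceil1/\eps\rceil$, those in $(K\rho,K\rho/\eps]$ have sum at most $\eps n\rho$. Obtain $\cX'\subseteq\cX$ and $\cY'\subseteq\cY$ by removing the eigenspaces with eigenvalues above $K\rho/\eps$. The removed spaces lie in $\cU^\perp$ and $\cV^\perp$. The codimension of $\cX'\oplus\cY'$ in $\mR^{2n}$ is at most $4r+\eps n/K$.

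Let $\cN$ be the symmetric $2n\times2n$ matrix of the quadratic form
\[
(x,y)\mapsto|x'|_A^2+|y'|_B^2-2x'^TZ_0y',\qquad x'=P_{\cX'}x,\quad y'=P_{\cY'}y.
\]
By (\ref{eq:global}), its absolute value is at most $C(|x'|_A^2+|y'|_B^2+\rho|x|^2+\rho|y|^2)$. The expression in parentheses is the sum of a positive semidefinite form of norm at most $2K\rho$ and one of trace at most $\eps n\rho$. Diagonalizing a symmetric matrix $\Delta$, we obtain
\begin{equation}\label{eq:stable}
|\langle\cN,\Delta\rangle|\le C\rho\big(K\ell_1^*(\Delta)+\eps n\|\Delta\|\big).
\end{equation}

Let $\omega\in\cF$. Let $\Theta$ be the projector onto $\{z:D_\omega^{1/2}z\in\cX'\oplus\cY'\}$, and put $D_\omega'=D_\omega^{1/2}\Theta D_\omega^{1/2}$. The range of this positive semidefinite matrix lies in both $\cX'\oplus\cY'$ and $\mR^S\oplus\mR^T$. So (\ref{eq:local}) gives $\langle\cN,D_\omega'\rangle\ge0$. The difference $D_\omega-D_\omega'$ has norm at most one and rank at most $4r+\eps n/K$. By (\ref{eq:stable}), $\langle\cN,D_\omega\rangle\ge-C\eps n\rho$.

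Now average over $\omega\in\cF$. By (\ref{eq:avg}) and (\ref{eq:delta}), the matrix $\mE[D_\omega\mid\cF]-D_*$ has Frobenius norm $o(\sqrt n)$, hence nuclear norm $o(n)$. Its operator norm is at most one. Another use of (\ref{eq:stable}) gives
\begin{equation}\label{eq:tested}
\mu_0\tr\cN+(\mu_1-\mu_0)\langle\cN,\cP\rangle=\langle\cN,D_*\rangle\ge-C\eps n\rho.
\end{equation}
Here $\tr\cN=\tr(P_{\cX'}A)+\tr(P_{\cY'}B)\le n\rho$. The columns of $P_{\cX'}U=P_\cX U$ lie in $\cU\subseteq\ker A$, and likewise for $V$. Therefore $\langle\cN,\cP\rangle=-\tr(U^TP_\cX Z_0P_\cY V)=-h$, and (\ref{eq:tested}) becomes
\[
(\mu_1-\mu_0)h\le(\mu_0+C\eps)n\rho.
\]
Since $\mu_1>\mu_0$ by (\ref{eq:gap}), we may insert (\ref{eq:hlow}). Dividing by $n\rho>0$ gives the lemma.
\end{proof}

\subsubsection{The convex phase transition}

\begin{theorem}[\textbf{all convex penalties -- phase transition -- C-inf}]\label{thm:main}
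Let $X$ follow (\ref{eq:model}) with any density $\pi$, and suppose that
\[
\boxed{\quad\beta>\beta_{ac}(\eta)=\begin{cases}1-2\sqrt{\eta-\eta^2},&\eta>1/2,\\0,&\eta\le1/2.\end{cases}\quad}
\]
Then, with the supremum taken over all label invariant penalties,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \sup_f\ \mP\big(f\mbox{ recovers }X\mbox{ under }M^{(l)}\big)=0.
\end{equation}
The same holds for the supremum over all penalties if $S,T$ are uniformly random sets of size $n-l$, independent of each other and of $X$. For $\beta<\beta_{ac}(\eta)$ both limits equal one and are attained by $\ell_1^*$.
\end{theorem}
\begin{proof}
Choose $\eps=\eps(\beta,p)$ so small that the conclusion of Lemma \ref{lem:test} contradicts (\ref{eq:gap}). The assumptions made on $X$ fail with probability $o(1)$ on the event $f(X)<\infty$, and $\cF$ is empty when $f(X)=\infty$. So for every $\delta>0$, (\ref{eq:delta}) has probability $o(1)$, uniformly in $f$. It follows that $f$ recovers $X$ on $\omega$ with probability $o(1)$.

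Since $p<1-\eta$, we can couple $\omega$ with a uniformly random block of side $n-l$ that contains it with probability $1-o(1)$. Recovery on a block implies recovery on its sub-blocks. This proves the statement for random $S,T$.

The law of $X$ is invariant under row and column permutations. If $f$ is too, all blocks of side $n-l$ have the same recovery probability, which gives (\ref{eq:main}). The last statement is Theorem \ref{thm:CS}.
\end{proof}

\begin{corollary}[\textbf{$(\alpha,\beta)$ representation}]
Let $\alpha=1-(1-\eta)^2$ be the observed fraction of entries, and set
\[
\alpha_{cvx}(\beta)=1-\tfrac14\big(1-\sqrt{\beta(2-\beta)}\big)^2.
\]
If $\alpha<\alpha_{cvx}(\beta)$, every label invariant penalty fails with probability tending to one. If $\alpha>\alpha_{cvx}(\beta)$, then $\ell_1^*$ succeeds with probability tending to one.
\end{corollary}
\begin{proof}
The equation $\beta=\beta_{ac}(\eta)$ is equivalent to $2\eta-1=\sqrt{\beta(2-\beta)}$.
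\end{proof}

In particular, such penalties need more than three quarters of the entries, however small $\beta>0$ is. By monotonicity, Theorem \ref{thm:main} also applies to any staggered adoption pattern whose missing set contains a block of side $n-l$.

\subsection{Two examples beyond the curve}

The first example drops invariance for the periods only. It uses a weighted nuclear norm, a device from \cite{SS,CBSW}.

\begin{proposition}
Let $\Lambda=\diag(I_l,n^{-1}I_{n-l})$. If $\beta<\eta$, the penalty $X'\mapsto\ell_1^*(X'\Lambda)$ recovers $X$ under $M^{(l)}$ with probability tending to one.
\end{proposition}
\begin{proof}
Multiplication by $\Lambda$ preserves supports, so it suffices that $\ell_1^*$ recover $X\Lambda$. Write $U=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian, and likewise for $V$. Since $\beta<\eta$, the standard bounds on extreme Gaussian singular values give a constant $\kappa>0$ such that, with probability $1-o(1)$, the top $l\times k$ blocks of $U$ and $V$ have all singular values at least $\kappa$.

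Let $U',V'$ be the singular vector matrices of $X\Lambda$. Their ranges are $\cU$ and $\Lambda\cV$. So $a=\|P_SU'\|\le\sqrt{1-\kappa^2}$ and $b=\|P_TV'\|\le1/(\kappa n)$. For $W\ne0$ supported on the block, the subgradient inequality gives
\[
\ell_1^*(X\Lambda+W)-\ell_1^*(X\Lambda)\ge\tr(U'^TWV')+\ell_1^*\big(P_{\cU^\perp}WP_{(\Lambda\cV)^\perp}\big)\ge\Big(\sqrt{(1-a^2)(1-b^2)}-ab\Big)\ell_1^*(W).
\]
The right side is positive for large $n$.
\end{proof}

This reaches the dimension count, since for $\beta>\eta$ there are fewer observations than degrees of freedom.

The second example keeps the invariance and drops the density. It takes all singular values equal to one, as in the simulations of \cite{CS}. The argument is a rigidity property of norm preserving completions, in the spirit of \cite{Parrott}.

\begin{proposition}
Let $X=UV^T$ and $k\ge2(n-l)$. Then the operator norm recovers $X$ under $M^{(l)}$ almost surely.
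\end{proposition}
\begin{proof}
Let $W$ be supported on the block, with $\|X+W\|\le1$. If $P_TVz=0$, then $WVz=0$. If $P_SUz=0$, then $(X+W)^TUz=Vz$ and $|Vz|=|Uz|$. Equality in Cauchy--Schwarz then forces $(X+W)Vz=Uz$, so again $WVz=0$. The kernels of $P_SU$ and $P_TV$ are independent uniform subspaces of $\mR^k$ of dimension $k-(n-l)\ge k/2$. Almost surely they span $\mR^k$, so $WV=0$. The rows of $V$ indexed by $T$ are almost surely linearly independent, and hence $W=0$.
\end{proof}

At $\eta=0.9$ this recovers every $\beta>0.2$. If the singular values are instead uniform on $[1,1+\theta]$, for any fixed $\theta>0$, Theorem \ref{thm:main} shows that no label invariant penalty recovers any $\beta>0.4$.

\section{Conclusion}

The curve found in \cite{CS} for the nuclear norm is the exact PT of the whole class of label invariant convex penalties. Knowledge of the rank and of the singular value density does not move it. A penalty that distinguishes the treated periods, however, reaches the dimension count.

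The theorem concerns exact recovery and makes no claim on the curve itself. It also uses the independence of the singular values. Approximate recovery, and deterministic or strongly correlated spectra, are not covered.

\appendix

\section{Proof of Theorem \ref{thm:ball}}\label{sec:app}

The manifold of rank $k$ matrices is curved, so a wide subdifferential forces $f$ to have a large Hessian along it. This kind of second order relation is familiar from \cite{LOS}. We bound the Hessian at most points by a volume argument of Alexandrov--Bakelman--Pucci type (see \cite{CC}). Two classical results are used.
\begin{itemize}
\item \emph{Alexandrov's theorem} \cite[Chapter 13]{RW}. A locally semiconvex function has a second order Taylor expansion at almost every point. At almost every point its gradient is also differentiable relative to the set where it exists, with the same Hessian.
\item \emph{The area formula} \cite[Sections 3.1--3.2]{Federer}. If $\Phi:\Omega\subseteq\mR^d\to\mR^d$ is injective and approximately differentiable, then $\int_\Omega(\phi\circ\Phi)|\det D\Phi|\le\int_{\mR^d}\phi$ for all Borel $\phi\ge0$.
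\end{itemize}
It suffices to prove (\ref{eq:trace}) for small $\eps$, with $C\eps$ in place of $\eps$. By Lemma \ref{lem:bd}, we may assume that $X$ is interior to $\dom f$ whenever $f(X)<\infty$.

\subsection{Second order expansion}

Near such a point, $f$ is a supremum of affine functions with bounded slopes. It is therefore locally semiconvex in any smooth chart of the rank $k$ manifold. The law of $X$ is absolutely continuous on that manifold. Hence, almost surely, there are a linear form $\ell$ and a quadratic form $\cQ$ such that for small $a,b\in\mR^{n\times k}$,
\[
f\big(X+aV^T+Ub^T+a\Sigma^{-1}b^T\big)=f(X)+\ell(a,b)+\tfrac12\cQ(a,b)+o(\|a\|_F^2+\|b\|_F^2).
\]
The argument of $f$ is $(U\Sigma+a)\Sigma^{-1}(V\Sigma+b)^T$, which has rank $k$. Comparing with the subgradient inequality, every $Z\in\partial f(X)$ satisfies
\begin{equation}\label{eq:second}
\ell(a,b)=\langle Z,aV^T+Ub^T\rangle,\qquad\cQ(a,b)\ge2\langle Z,a\Sigma^{-1}b^T\rangle.
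\end{equation}
Thus any two subgradients differ by an element of $\cU^\perp\otimes\cV^\perp$. Given $R,R'$, we define
\[
G=P_\cX(Z-P_{\cU^\perp}ZP_{\cV^\perp})P_\cY
\]
using any of them. Let $\cH(aV^T)=\cQ(a,0)\ge0$ be the Hessian of $f$ along $\mR^n\otimes\cV$. We write $\tr_\cG\cH$ for the trace of its restriction to a subspace $\cG$.

\subsection{Grouping the singular values}

Put $s=\lceil\log^4n\rceil$ and $N=n-k$. Divide $(0,\infty)$ into bins $[e^{(i-1)/\log n},e^{i/\log n})$, $i\in\mathbb Z$. Let $\bar\pi$ be obtained by averaging $\pi$ over each bin. Then $\|\pi-\bar\pi\|_1\to0$, and we choose $\delta_n\to0$ with $\|\pi-\bar\pi\|_1=o(\delta_n)$. Call a bin $I$ \emph{good} if $I\subseteq[1/n,n]$ and $\int_I\min(\pi,\bar\pi)>(1-\delta_n)\int_I\pi$.

The functions $1_I\min(\pi,\bar\pi)$, over good $I$, have total mass $1-o(1)$. Regard $\pi$ as a mixture of these and a remainder, and generate each $\sigma_i$ by first drawing its mixture label. Given the labels, the $\sigma_i$ are independent. Given the label $I$, the density of $\sigma_i$ is at most
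\begin{equation}\label{eq:dens}
\frac{1_I}{(1-\delta_n)|I|}.
\end{equation}

Using only the labels, split the indices of each good bin into \emph{groups} of size $s$. This leaves out $O(s\log^2n)$ of them. Let $\bar\sigma$ denote the right endpoint of the bin of a group. Call the group \emph{separated} if its singular values differ pairwise by at least $\bar\sigma n^{-1/2}$. By (\ref{eq:dens}), this fails with probability $O(s^2n^{-1/2}\log n)$. By Markov's inequality, with probability $1-o(1)$ the separated groups cover $k-o(k)$ indices.

For a group $J$, let $U_J,\Sigma_J,V_J$ be the corresponding parts of (\ref{eq:model}), and let $\cU_J,\cV_J$ be the ranges of $U_J,V_J$. Put $\cX_0=\cU^\perp\cap\mR^{R^c}$.

\subsection{The volume argument}

\begin{lemma}\label{lem:vol}
Condition on the labels, and fix a group $J$ and sets $R,R'$ with $|R|=|R'|\le r$. For large $n$, the following holds outside an event of probability $e^{-\eps^3s/2}$. If $f(X)<\infty$ and $J$ is separated, there are a subspace $\cV'\subseteq\cV_J$ of codimension at most $2r$ and a subspace $\cG\subseteq\cX_0\otimes\cV'$ of codimension at most $C\eps s$ such that
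\begin{equation}\label{eq:vol}
\bar\sigma\tr_\cG\cH\le N\langle G,U_JV_J^T\rangle+C\eps N\sqrt s\,\|GV_J\|_F.
\end{equation}
\end{lemma}
\begin{proof}
In this proof $r$ stands for $|R|$. Rescaling the argument of $f$, we assume $\bar\sigma=1$. Condition also on $\cV_J$ and on the singular triples outside $J$. Let ${\cal E}=\cU_J\oplus\cU^\perp$, which is now a fixed space of dimension $N+s$. What remains random is $Y=U_J\Sigma_JV_J^T\in{\cal E}\otimes\cV_J$.

In singular value coordinates, Lebesgue measure on ${\cal E}\otimes\cV_J$ is proportional to $\Jac(Y)\,d\sigma$ times the Haar measures of the singular vectors, where
\[
\Jac(Y)=\prod_i\sigma_i^N\prod_{i<j}|\sigma_i^2-\sigma_j^2|.
\]
Normalize $dY$ so that $dY/\Jac(Y)$ gives mass $|I'|^s$ to the matrices with all singular values in an interval $I'$. By (\ref{eq:dens}), the density of $Y$ is at most $((1-\delta_n)|I|)^{-s}/\Jac(Y)$, where $I$ is the bin of $J$.

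\underline{1) Affine slices.} We cut ${\cal E}\otimes\cV_J$ into affine slices whose directions lie in $\cX\otimes\cY$. Let $E={\cal E}\cap\mR^{R^c}$, which almost surely has codimension $r$ in ${\cal E}$. Put $Y_0=Y-P_EY$, which has rank $r$ for almost every $Y$. Choose an orthonormal basis $[O_1\ O_2]$ of $\cV_J$, as a measurable function of $Y_0$, such that $O_2$ has $s-r$ columns and $Y_0O_2=0$. For almost every $Y$ there is a unique representation
\[
Y=Y_0+Y_1O_1^T+Y_2O_2^T,\qquad Y_1=F+Y_2\Gamma,\qquad F^TY_2=0,
\]
where $F$ and $Y_2$ have full column rank and columns in $E$. Let $E'$ be the orthogonal complement of $\range F$ in $E$. We have $\range Y_2=\cU_J\cap\mR^{R^c}$ and $\cX_0=\{x\in E:x^TF=0,\ x^TY_2=0\}$. Hence
\begin{equation}\label{eq:E}
E'=(\cU_J\cap\mR^{R^c})\oplus\cX_0\subseteq\cX.
\end{equation}

Up to a constant, $dY=dY_0\,dY_1\,dY_2$. For fixed $Y_2$ we have $dY_1=\det(Y_2^TY_2)^{r/2}d\Gamma\,d_\perp F$, where $d_\perp$ is Lebesgue measure subject to $F^TY_2=0$. Disintegrating the coarea measure of the constraint $F^TY_2=0$ in its two possible orders gives
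\[
\det(Y_2^TY_2)^{-r/2}\,dY_2\,d_\perp F=\det(F^TF)^{-(s-r)/2}\,dF\,d_\perp Y_2.
\]
So, given $(Y_0,F,\Gamma)$, the matrix
\[
Y=Y_0+FO_1^T+Y_2(O_2+O_1\Gamma^T)^T
\]
ranges over an affine space with direction $E'\otimes\range(O_2+O_1\Gamma^T)$. On it, $dY$ induces Lebesgue measure with weight proportional to $\det(Y_2^TY_2)^r$.

Put $\cV'=\range(O_2+O_1\Gamma^T)\cap\mR^{R'^c}$. This is a subspace of $\cV_J\cap\cY$ of dimension at least $s-2r$. Our \emph{slices} are the translates of $E'\otimes\cV'$ within these affine spaces. They carry the same weight.

\underline{2) An injective map.} On each slice, $\psi(Y)=f(X)$ is a convex function of $Y$. By (\ref{eq:second}) and (\ref{eq:E}), at almost every point with $f(X)<\infty$ its gradient is
\[
g=P_{E'}GP_{\cV'},\qquad\|g\|_F\le\|GV_J\|_F,
\]
and its Hessian is the restriction of $\cH$. Where $g\ne0$, set
\[
\Phi(Y)=Y+\tau\nu,\qquad\nu=g/\|g\|_F,\qquad\tau=\eps^2\sqrt s/N.
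\]
This map is injective on each slice. Indeed, suppose $\Phi(Y)=\Phi(Y')$ and $\psi(Y')\le\psi(Y)$. Convexity gives $\langle\nu(Y),Y'-Y\rangle\le0$, so
\[
\tau^2=\|\tau\nu(Y)-(Y'-Y)\|_F^2\ge\tau^2+\|Y'-Y\|_F^2.
\]
Put $t=\tau/\|g\|_F$. Along the slice, $D\Phi=I+tP_{\nu^\perp}\nabla^2\psi$. Its determinant is $\prod_i(1+t\lambda_i)$, where the $\lambda_i\ge0$ are the eigenvalues of $\cH$ on $(E'\otimes\cV')\cap\nu^\perp$.

The singular values of $Y_2=YO_2$ lie in $I$. So $\Phi$ changes the weight $\det(Y_2^TY_2)^r$ by a factor $e^{O(rs\tau)}=1+o(1)$. The singular values of $\Phi(Y)$ lie in the $\tau$-neighborhood $I^+$ of $I$. Apply the area formula on each slice to the weight times $1/\Jac$, restricted to singular values in $I^+$, and integrate over the slices. This gives
\begin{equation}\label{eq:area}
\mE\left[\frac{\Jac(Y)}{\Jac(\Phi(Y))}\prod_i(1+t\lambda_i)\right]\le(1+o(1))\left(\frac{|I|+2\tau}{(1-\delta_n)|I|}\right)^s=e^{o(s)}.
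\end{equation}
The expectation is restricted to the event that $f(X)<\infty$, $g\ne0$ and $J$ is separated.

On that event, $\Phi$ changes $\prod_{i<j}|\sigma_i^2-\sigma_j^2|$ by a factor $e^{O(s^2\tau\sqrt n)}=1+o(1)$. For the other factor of $\Jac$, we use the concavity of $\log\det$ at $Y^TY$, viewed as an operator on $\cV_J$. Since $N\tau^2=o(1)$,
\[
\log\frac{\Jac(\Phi(Y))}{\Jac(Y)}\le N\tau\langle\nu,U_J\Sigma_J^{-1}V_J^T\rangle+o(1).
\]
By (\ref{eq:area}) and Markov's inequality, except with probability $e^{-\eps^3s/2}$,
\begin{equation}\label{eq:logdet}
\sum_i\log(1+t\lambda_i)\le N\tau\langle\nu,U_J\Sigma_J^{-1}V_J^T\rangle+2\eps^3s\le C\eps^2s.
\end{equation}

\underline{3) From the determinant to the trace.} By (\ref{eq:logdet}), at most $C\eps s$ eigenvalues have $t\lambda_i>\eps$. The others satisfy $t\lambda_i\le(1+\eps)\log(1+t\lambda_i)$. Let $\cG$ be the intersection of the span of their eigenvectors with $\cX_0\otimes\cV'$. Its codimension in $\cX_0\otimes\cV'$ is at most $C\eps s$. Since $\cH\ge0$, dividing the first inequality of (\ref{eq:logdet}) by $t$ gives
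\begin{equation}\label{eq:trg}
\tr_\cG\cH\le N\langle g,U_J\Sigma_J^{-1}V_J^T\rangle+C\eps N\sqrt s\,\|g\|_F.
\end{equation}
At almost every point of a slice where $g=0$, the derivative $\nabla^2\psi$ of $g$ vanishes too. There (\ref{eq:trg}) holds with $\cG=\cX_0\otimes\cV'$.

Finally, by (\ref{eq:E}), $P_{E'}U_J\Sigma_J^{-1}V_J^TP_{\cV'}$ differs from $U_JV_J^T$ by a matrix with rows in $\cV_J$ and Frobenius norm $O(\sqrt r+\sqrt s/\log n)=o(\sqrt s)$. So (\ref{eq:trg}) implies (\ref{eq:vol}).
\end{proof}

\subsection{Construction of $A$, $B$ and $Z_0$}

There are at most $(n+1)^{2r+1}=e^{o(s)}$ triples $(J,R,R')$. So with probability $1-o(1)$, Lemma \ref{lem:vol} holds for all of them. The same is true of its transposed version, which supplies a subspace $\cU'\subseteq\cU_J$ and a bound for $\cQ(0,b)$.

Fix $R,R'$, a separated group $J$, and $Z_*\in\partial f(X)$. By (\ref{eq:second}), the form
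\[
\cQ_*(a,b)=\cQ(a,b)-2\langle Z_*,a\Sigma^{-1}b^T\rangle
\]
is positive semidefinite. For a unit vector $z\in\mR^J$ we have $z^T\Sigma^{-1}z\ge1/\bar\sigma$. So (\ref{eq:second}) and $\cQ_*\ge0$ give
\begin{equation}\label{eq:eachz}
2x^T(Z-Z_*)y\le\bar\sigma\,\cQ_*(xz^T,yz^T)\qquad\mbox{for all }Z\in\partial f(X)\mbox{ and }x,y\in\mR^n.
\end{equation}
The left side does not depend on $z$. We use this freedom to avoid the directions that Lemma \ref{lem:vol} does not control.

Let $\cC=\{z\in\mR^J:Vz\in\cV',\ Uz\in\cU'\}$, so that $\dim\cC\ge s-4r$. Let $\cB_1$ be the orthogonal complement of $\{a\in\cX_0\otimes\cC:aV^T\in\cG\}$ in $\cX_0\otimes\cC$. Define $\cB_2$ in the same way from the transposed lemma. Both have dimension at most $C\eps s$, so
\[
s'=\dim\cC-\dim\cB_1-\dim\cB_2\ge(1-C\eps)s.
\]
With $x_\perp=P_{\cU^\perp}x$ and $y_\perp=P_{\cV^\perp}y$, define the positive semidefinite form
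\[
H(x,y)=\frac{\bar\sigma}{s'}\sum_z\cQ_*\Big(P_{\cB_1^\perp}(x_\perp z^T),\ P_{\cB_2^\perp}(y_\perp z^T)\Big).
\]
The sum runs over an orthonormal basis of $\cC$. It is the trace of a quadratic form in $z$, so it does not depend on the basis.

For given $x,y$, the conditions $x_\perp z^T\perp\cB_1$ and $y_\perp z^T\perp\cB_2$ are at most $\dim\cB_1+\dim\cB_2$ linear equations in $z$. Choose a basis with $s'$ members that satisfy them. Apply (\ref{eq:eachz}) to these members, with $x_\perp,y_\perp$, and drop the other terms, which are nonnegative. Since $Z-Z_*\in\cU^\perp\otimes\cV^\perp$, we obtain
\[
2x^T(Z-Z_*)y\le H(x,y).
\]
Write $H(x,y)=x^TAx+2x^TH_{12}y+y^TBy$ and set $Z_0=Z_*+H_{12}$. Then $A,B\succeq0$, $AU=BV=0$, and $2x^T(Z-Z_0)y\le|x|_A^2+|y|_B^2$. Replacing $y$ by its real multiples gives (\ref{eq:ball}). As $H_{12}\in\cU^\perp\otimes\cV^\perp$, the matrix $G$ agrees with the one in the theorem.

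By construction, $\tr(P_\cX A)\le(\bar\sigma/s')\tr_\cG\cH$, and similarly for $B$. So (\ref{eq:vol}) and its transposed version yield
\begin{equation}\label{eq:perJ}
\tr(P_\cX A)+\tr(P_\cY B)\le\frac{2N}{s}\langle G,U_JV_J^T\rangle+\frac{C\eps N}{\sqrt s}\big(\|GV_J\|_F+\|U_J^TG\|_F\big).
\end{equation}
It remains to choose $J$. The matrix $G$ does not depend on $J$, and the separated groups are disjoint and cover $k-o(k)$ indices. By Cauchy--Schwarz, the average of the right side of (\ref{eq:perJ}) over these groups is at most
\[
\frac{2N}{k}\langle G,UV^T\rangle+\big(C\eps+o(1)\big)\sqrt n\,\|G\|_F.
\]
Some group does not exceed the average, and its $A,B,Z_0$ satisfy (\ref{eq:trace}) with $C\eps$ in place of $\eps$. \qed

\end{document}
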